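\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Stochastic gradient descent for strongly convex functions\\
at the exact minimax high-probability rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth $\mu$-strongly convex functions and gradient noise of norm at most $Q$, Zhu (2013) bounded the error of averaged stochastic gradient descent (SGD) by about $(2+4\sqrt\theta+10\theta)Q^2/(\mu T)$, with probability $1-e^{-\theta}$. With new step sizes, we replace the factor in parentheses by an explicit function $\Gamma\le(\pi/\sqrt8+\sqrt\theta)^2$ of the condition number and the confidence level. For unconstrained problems with martingale noise of high effective dimension, no algorithm has a smaller factor. For i.i.d.\ bounded noise, $\Gamma$ is optimal up to an additive $O(\ln\theta)$.
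\end{abstract}

\section{Introduction}
We study the problem
\[
  \min_{x\in\X} f(x),
\]
where $\X\subseteq\R^d$ is nonempty, closed and convex, and may be unbounded. On an open convex set containing $\X$, the function $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. Write $\kappa=L/\mu>1$. The minimizer is $x_*$, and the starting point $x_0\in\X$ satisfies $\|x_0-x_*\|\le D$.

In round $t$ we observe $\hat g_t=g(x_{t-1})+\delta_t$, where
\begin{equation}\label{eq:noise}
  \|\delta_t\|\le Q,\qquad
  \E_{t-1}\exp\ip{v}{\delta_t}\le\exp(\sigma^2\|v\|^2/2)
  \quad\text{for all }v\in\R^d .
\end{equation}
By Hoeffding's lemma, every martingale difference sequence bounded by $Q$ satisfies \eqref{eq:noise} with $\sigma=Q$. This covers the setting of Zhu \cite{zhu}, in which $f(x)=\E_\xi F(x,\xi)$ and gradients are computed from independent samples. Noise that is spread over many directions has a much smaller $\sigma$. We call $Q^2/\sigma^2$ the effective dimension.

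Theorem 1 of \cite{zhu} bounds the error of a weighted average of SGD iterates, with probability $1-e^{-\theta}$, by
\begin{equation}\label{eq:zhu}
  \frac{LD^2}{T}+\bigl(2+4\sqrt\theta+10\theta\bigr)\frac{Q^2}{\mu T}
\end{equation}
plus terms of smaller order, where $D$ is the diameter of $\X$. The order $(1+\theta)Q^2/(\mu T)$ is known to be optimal. Our question is what the best factor in front of $Q^2/(\mu T)$ is, as a function of the confidence level and the condition number.

\subsection*{Notation}
Norms are Euclidean, $\Pi$ is the projection onto $\X$, and $[T]=\{1,\dots,T\}$. We write $\E_{t-1}$ for expectation given everything that precedes the $t$-th observation.

For $\beta\in(0,1]$ and $a>0$, put
\[
  y(q)=\sqrt{1+\frac{a}{q(1-\beta q)}},\qquad 0<q<1 .
\]
Given $\rho>0$, define $a$, $I$ and $\Gamma_\beta(\rho)$ by
\begin{equation}\label{eq:Gamma}
  \rho=\frac1a\int_0^1\Bigl(1+\frac1y\Bigr)dq,\qquad
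  I=\int_0^1\frac{(1+y)^2}{4y}\,dq,\qquad
  \Gamma_\beta(\rho)=\frac{2I^2}{a}.
\end{equation}
The first equation has exactly one solution $a$, since its right side decreases continuously from $\infty$ to $0$. Note that $1\le I<\infty$. We also set
\[
  \Gamma_\beta(0)=\frac18\Bigl(\int_0^1\frac{dq}{\sqrt{q(1-\beta q)}}\Bigr)^2
  =\frac{\arcsin^2\sqrt\beta}{2\beta}\in\Bigl(\frac12,\frac{\pi^2}8\Bigr].
\]

\section{Stochastic gradient descent algorithm}
The step sizes are read off a curve. For $n>0$, let $k=n/I$ and $\zeta=\Gamma_\beta(\rho)/n^2$. Define an increasing bijection $q:[0,n]\to[0,1]$ and a function $\nu$ by
\begin{equation}\label{eq:curve}
  r=k\int_0^{q(r)}\frac{(1+y)^2}{4y}\,dq,\qquad
  \nu(r)=\frac{2}{k\,(1+y(q(r)))}.
\end{equation}

\begin{algorithm}[ht]
\caption{Stochastic gradient descent tuned to a confidence level}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0$, $\mu$, $\kappa$, $T$, $\beta$ and $\rho$. Take the curve \eqref{eq:curve} with $n=T+\kappa$.
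\STATE Let $\gamma_t=\frac1\mu\bigl(1-\exp\bigl(-\int_{\kappa+t-1}^{\kappa+t}\frac{\nu(r)}{q(r)}\,dr\bigr)\bigr)$ for $t\in[T]$. If $\beta=1$, replace $\gamma_T$ by $4\zeta/\mu$.
\FOR{$t\in[T]$}
\STATE $x_t=\Pi(x_{t-1}-\gamma_t\hat g_t)$.
\ENDFOR
\STATE Output: $x_T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} returns its last iterate. The analysis follows a Moreau envelope of $f$ that is flat when $q=0$ and equals $f$ when $q=1$. Informally, the descent made in each step is spent in two ways. One part sharpens the envelope, and the other absorbs the noise along its gradient. The curve \eqref{eq:curve} balances the two.

\begin{thm}\label{thm:upper}
Let $\beta=1$, or let $\X=\R^d$ and $\beta=1-1/\kappa$. Let $\rho>0$, $\Gamma=\Gamma_\beta(\rho)$ and $T\ge\max\{\kappa,4\Gamma\}$. Then Algorithm~\ref{alg} satisfies, for every $\theta>0$,
\[
  \Pr\{f(x_T)-f(x_*)\ge K_0(T)+\bar K(T)+\theta\hat K(T)\}\le e^{-\theta},
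\]
where
\[
  K_0(T)=\frac{\Gamma\kappa LD^2}{T^2},\qquad
  \bar K(T)=\frac{Q^2}{\mu T}\Bigl(\Gamma-I\rho+\Gamma\,\frac{8+2\ln T}{T}\Bigr),\qquad
  \hat K(T)=\frac{I\sigma^2}{\mu T}.
\]
If $\beta=1$, then $K_0(T)$ may be replaced by $LD^2/(2T)$. In particular, the choice $\rho=\theta\sigma^2/Q^2$ gives, with probability at least $1-e^{-\theta}$,
\begin{equation}\label{eq:main}
  f(x_T)-f(x_*)\le
  \Gamma_\beta\Bigl(\frac{\theta\sigma^2}{Q^2}\Bigr)\frac{Q^2}{\mu T}
  \Bigl(1+\frac{8+2\ln T+(LD/Q)^2}{T}\Bigr).
\end{equation}
\end{thm}

The next proposition gives the size of the factor.

\begin{prop}\label{prop:Gamma}
The function $\Gamma_\beta(\rho)$ is continuous in $\beta\in(0,1]$, and
\[
  \max\{\Gamma_\beta(0),\rho\}\le\Gamma_\beta(\rho)\le
  \Bigl(\sqrt{\Gamma_\beta(0)}+\sqrt\rho\Bigr)^2 .
\]
For $\rho\ge4$ we have $\Gamma_\beta(\rho)\le\rho+\ln\rho+O(1)$, uniformly in $\beta$. For $\beta=1$ and the $\rho$ that corresponds to $a=4$, we have $I\le2.15$, $\Gamma\le2.3$ and $\Gamma-I\rho\le1.66$.
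\end{prop}

So on any domain, the leading term of \eqref{eq:main} is at most
\[
  \frac{1}{\mu T}\Bigl(\frac{\pi}{\sqrt8}\,Q+\sigma\sqrt\theta\Bigr)^2 .
\]
At $99\%$ confidence with $\sigma=Q$, the factor in \eqref{eq:zhu} exceeds $56$, while ours is below $10.7$. If $\theta$ and $\sigma$ are unknown, the single schedule with $a=4$ has leading factor at most $1.66+2.15\,\theta$ for every $\theta$. Its full bound is smaller than \eqref{eq:zhu} for all $\theta>0$ once $T\ge\max\{\kappa,120\}$.

A warm-up phase makes the dependence on $D$ exponentially small.

\begin{prop}\label{prop:warm}
Suppose that $m$ projected steps of size $1/L$ are made before Algorithm~\ref{alg}. Then Theorem~\ref{thm:upper} holds with
\[
  K_0(T)=\frac{\Gamma\kappa}{T^2}\Bigl(e^{-m/\kappa}LD^2+\frac{Q^2}{\mu}\Bigr)
\]
in its first bound.
\end{prop}

\begin{remark}
Weights proportional to $t$ give the constant $2$ in expectation for Lipschitz functions \cite{lsb}. High-probability bounds of order $(1+\theta)/T$, without sharp constants, are known for averaged iterates \cite{hlpr,hlr} and for the last iterate \cite{jnn}; see also \cite{lz}. Total and directional noise levels are separated, up to constant factors and for heavier tails, in \cite{das,liu}.

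Exact constants are more recent. Grimmer and Shen \cite{gs} determine the worst-case expected error and the best step sizes of SGD for smooth convex functions, and Condat and Richt\'arik \cite{cr} treat proximal SGD. Van Parys \cite{vp} finds the optimal failure exponent at a fixed accuracy for Lipschitz convex functions. These results are analogues of the two ends $\rho\to0$ and $\rho\to\infty$. We know of no earlier result that gives the exact trade-off between the two ends, or its dependence on $\kappa$. Moreau envelopes with a varying parameter appear as potentials for SGD in \cite{gs,opw}, and they are close to the moving comparison points of Zamani and Glineur \cite{zg}.

Unlike the method of \cite{zhu}, Algorithm~\ref{alg} needs $T$ in advance. Accelerated methods \cite{gl} forget $x_0$ faster than Proposition~\ref{prop:warm} does. Our gain over them is in the noise term.
\end{remark}

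\section{Lower bounds for arbitrary algorithms}
In this section an algorithm is any measurable, possibly randomized, rule that selects queries $x_0,\dots,x_{T-1}$ and an output $x_T$ in $\R^d$ from the earlier observations. An instance is an $L$-smooth, $\mu$-strongly convex function on $\R^d$ with $\|x_*\|\le D$, together with noise that satisfies \eqref{eq:noise}.

\begin{thm}\label{thm:lower}
Fix $0<\mu<L$, $Q,D,\rho>0$ and $\epsilon\in(0,1)$, and let $\beta=1-1/\kappa$. There is a constant $C$ such that the following hold for all $T\ge C$, all $\sigma>0$, all sufficiently large $d$, and every algorithm.
\begin{enumerate}
\item[(i)] If $\theta:=\rho Q^2/\sigma^2\ge CT$, then on some instance
\[
  \Pr\Bigl\{f(x_T)-f(x_*)\ge(1-\epsilon)\,\Gamma_\beta(\rho)\frac{Q^2}{\mu T}\Bigr\}>e^{-\theta}.
\]
\item[(ii)] On some instance
\[
  \Pr\Bigl\{f(x_T)-f(x_*)\ge(1-\epsilon)\,\Gamma_\beta(0)\frac{Q^2}{\mu T}\Bigr\}\ge1-\epsilon .
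\]
\end{enumerate}
\end{thm}

Let $\mathcal M$ be the smallest error that can be guaranteed on $\R^d$, for every $d$, with probability $1-e^{-\theta}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\[
  \mathcal M=(1+o(1))\;\Gamma_{1-1/\kappa}(\rho)\,\frac{Q^2}{\mu T}
\]
when $T\to\infty$, the effective dimension grows faster than $T$, and $\rho=\theta\sigma^2/Q^2$ is fixed. If instead $\theta$ is fixed and the effective dimension tends to infinity at any speed, the exact factor is
\[
  \Gamma_{1-1/\kappa}(0)=\frac{\kappa}{2(\kappa-1)}\arccos^2\frac1{\sqrt\kappa}.
\]
Theorem~\ref{thm:lower} also applies when $\X$ is the ball of radius $D$ about the origin. By continuity in $\beta$, the factor $\Gamma_1(\rho)$ is therefore the best one for constrained problems that does not depend on $\kappa$.

For i.i.d.\ samples and $\sigma=Q$, the classical two-point argument shows that $\Gamma_\beta(\theta)$ is within $O(\ln\theta)$ of the optimal factor as $\theta\to\infty$.

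\begin{prop}\label{prop:twopoint}
Let $\Phi$ be the standard normal distribution function, and let $z>0$ satisfy $\Phi(-z)>e^{-\theta}$. For large $T$, every algorithm has error at least $z^2Q^2/(2\mu T)$ with probability more than $e^{-\theta}$ on some one-dimensional quadratic with i.i.d.\ noise bounded by $Q$. For large $\theta$ one can take $z^2/2=\theta-\frac12\ln\theta-O(1)$.
\end{prop}

\begin{remark}
The classical lower bounds \cite{ny,abrw} hold up to constant factors. For one fixed, sufficiently regular problem, averaging attains a factor of at most $1/2$ in the limit \cite{pj}. Part (ii) shows that this is not possible uniformly over our instances for any $\kappa>1$. Our construction uses three known ideas: Huber functions as worst cases \cite{dt}, random rotations against randomized algorithms \cite{ws}, and unlikely noise that masks the gradient \cite{vp}.

The noise in Theorem~\ref{thm:lower} depends on the past. We do not determine the exact factor for i.i.d.\ noise, for bounded effective dimension, or for constrained problems at a fixed $\kappa$.
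\end{remark}

\section{A note on step-size schemes}
This section is informal and is not used in the proofs. The step at time $r=\kappa+t$ is close to $\nu(r)/(\mu q(r))$. It starts like $1/(\mu r)$ and then decays faster.

As $\rho\to\infty$, the step tends to $1/(\mu r)$. On the quadratic $\frac\mu2\|x\|^2$ this weights all samples equally, which is the best protection against a large deviation in one direction. As $\rho\to0$, the step tends to $\frac{\Theta}{\mu n}\cot\frac{\Theta r}{n}$, where $\Theta=\arcsin\sqrt\beta$. Late samples then receive less weight, because little time remains to undo their noise in directions of high curvature. Thus a higher confidence level calls for a later decay of the steps.

As $\beta\to0$, the problem becomes mean estimation and the step is $1/(\mu r)$ for every $\rho$. In that limit \eqref{eq:Gamma} reduces to $2\Gamma-1-\ln(2\Gamma)=2\rho$, the large deviation formula for a chi-squared variable.

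\section{Proofs}
Lemma~\ref{lem:step} bounds an exponential moment over one step, and Lemma~\ref{lem:curve} lists the properties of the curve. These two give the upper bounds. Lemma~\ref{lem:hard} builds hard instances, and the same curve supplies their parameters.

For $0<q<1$, let $\lambda=(1-q)/(\mu q)$ and
\[
  M_q(x)=\min_{z\in\X}\Bigl\{f(z)+\frac{\|x-z\|^2}{2\lambda}\Bigr\}-f(x_*).
\]
Put $M_1=f-f(x_*)$, with $\lambda=0$. The envelope $M_q$ is convex and attains its minimum $0$ at $x_*$. Its gradient is $1/\lambda$-Lipschitz. If $\X=\R^d$, the conjugate of $M_q$ is $(\lambda+1/L)$-strongly convex, so this constant improves to $1/(\lambda+1/L)$. In both cases of Theorem~\ref{thm:upper}, therefore,
\begin{equation}\label{eq:smooth}
  \nabla M_q\text{ is Lipschitz with constant }\frac{\mu q}{1-\beta q}
  \quad\text{whenever }\beta q<1 .
\end{equation}

We also use the Baillon--Haddad theorem on open convex sets \cite{pv}: if a convex function has a $K$-Lipschitz gradient, that gradient is $1/K$-cocoercive. Applied to $f-\frac\mu2\|\cdot\|^2$, it gives, for $x,z\in\X$,
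\begin{equation}\label{eq:coco}
  \ip{e}{x-z}\ge\frac{\|e\|^2}{L-\mu},\qquad e=g(x)-g(z)-\mu(x-z).
\end{equation}

\begin{lem}\label{lem:step}
Let $\beta$ be as in Theorem~\ref{thm:upper}. Let $k>0$, $u=\mu k/\sigma^2$, $0<q<1$, $0<\gamma\le1/L$ and $x_t=\Pi(x_{t-1}-\gamma\hat g_t)$. Then
\[
  \E_{t-1}\exp\bigl(uM_{q'}(x_t)\bigr)\le\exp\bigl(uM_q(x_{t-1})+ucQ^2/\mu\bigr)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $0<q'\le1$, $\beta q'<1$, $q\ge(1-\mu\gamma)^2q'(1+k\mu^2\gamma^2q')$, and $c=\dfrac{\mu^2\gamma^2q'}{2(1-\beta q')}$.
\item[(b)] $q'=1$, $\gamma L<1$, $\dfrac1{\mu\gamma}+k\le\dfrac1{1-q}$, and $c=\dfrac{\mu\gamma}{2(1-\gamma L)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x=x_{t-1}$, and normalize $f(x_*)=0$. Let $\lambda,\lambda'$ correspond to $q,q'$.

(a) Put $v=x-\gamma g(x)$ and $W=M_{q'}-\dist(\cdot,\X)^2/(2\lambda')$. If $\X=\R^d$, read this as $W=M_{q'}$. For all $v'\in\R^d$ and $z\in\X$,
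\begin{equation}\label{eq:proj}
  \|\Pi v'-z\|^2\le\|v'-z\|^2-\dist(v',\X)^2 .
\end{equation}
Hence $M_{q'}(\Pi v')\le W(v')$. The squared distance is convex and differentiable, so \eqref{eq:smooth} gives
\[
  M_{q'}(x_t)\le W(v-\gamma\delta_t)\le W(v)-\gamma\ip{\nabla W(v)}{\delta_t}+cQ^2/\mu .
\]
By \eqref{eq:noise} and $u\sigma^2=\mu k$, it suffices to prove
\begin{equation}\label{eq:goal}
  W(v)+\frac{\mu k\gamma^2}{2}\|\nabla W(v)\|^2\le M_q(x).
\end{equation}

Let $z$ be the minimizer in $M_{q'}(v)$. Then $v-z=\lambda'(g(z)+w)$ for some $w$ in the normal cone of $\X$ at $z$. If $\lambda'=0$, take $z=v$ and $w=0$. Define
\[
  \bar g=g(z)+\frac{\lambda'}{\lambda'+\gamma}\,w,\qquad
  w'=v-z-\lambda'\bar g=\frac{\lambda'\gamma}{\lambda'+\gamma}\,w .
\]
Since $w'$ is also normal to $\X$ at $z$,
\[
  \dist(v,\X)^2\ge2\ip{w'}{v-\Pi v}-\|w'\|^2
  \ge2\ip{w'}{v-z}-\|w'\|^2=\|v-z\|^2-\lambda'^2\|\bar g\|^2 .
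\]
Combining this with \eqref{eq:proj} and $\nabla W(v)=(\Pi v-z)/\lambda'$, we obtain
\begin{equation}\label{eq:W}
  W(v)\le f(z)+\frac{\lambda'}2\|\bar g\|^2,\qquad\|\nabla W(v)\|\le\|\bar g\| .
\end{equation}
When $\lambda'=0$, both relations are equalities.

Take $e$ from \eqref{eq:coco}. The identity $x-z=\gamma g(x)+\lambda'(g(z)+w)$ can be written as
\[
  (1-\mu\gamma)(x-z)=(\lambda'+\gamma)\bar g+\gamma e .
\]
Its inner product with $e$, together with \eqref{eq:coco}, gives
\[
  (\lambda'+\gamma)\ip{\bar g}{e}\ge\frac{1-\gamma L}{L-\mu}\|e\|^2\ge0 .
\]
The same identity and $1+\mu\lambda'=1/q'$ give $(1-\mu\gamma)(\bar g+\mu(x-z))=\bar g/q'+\mu\gamma e$. Therefore
\begin{equation}\label{eq:long}
  \|\bar g+\mu(x-z)\|\ge\frac{\|\bar g\|}{(1-\mu\gamma)q'} .
\end{equation}

For $z'\in\X$ we have $f(z')\ge f(z)+\ip{\bar g}{z'-z}+\frac\mu2\|z'-z\|^2$. Insert this in the definition of $M_q(x)$ and minimize over $z'\in\R^d$. This yields
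\[
  M_q(x)\ge f(z)-\frac{\|\bar g\|^2}{2\mu}+\frac{q}{2\mu}\|\bar g+\mu(x-z)\|^2
  \ge f(z)+\frac{\lambda'+\mu k\gamma^2}{2}\|\bar g\|^2,
\]
where the second step uses \eqref{eq:long} and the hypothesis on $q$. With \eqref{eq:W}, this proves \eqref{eq:goal}.

(b) This is the usual one-step estimate, as in \cite{zhu}, with another comparison point. Let $z$ be the minimizer in $M_q(x)$. Smoothness, strong convexity and the optimality condition of the projection give
\begin{align*}
  f(x_t)&\le f(z)+\ip{g(x)}{x_t-z}-\frac\mu2\|x-z\|^2+\frac L2\|x_t-x\|^2\\
  &\le f(z)+\frac{1-\mu\gamma}{2\gamma}\|x-z\|^2-\frac{1-\gamma L}{2\gamma}\|x_t-x\|^2-\ip{\delta_t}{x_t-z}\\
  &\le f(z)+\frac{1-\mu\gamma}{2\gamma}\|x-z\|^2-\ip{\delta_t}{x-z}+\frac{\gamma Q^2}{2(1-\gamma L)} .
\end{align*}
Now apply \eqref{eq:noise}. The hypothesis is equivalent to $(1-\mu\gamma)/\gamma+\mu k\le1/\lambda$, and the claim follows.
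\end{proof}

In the next lemma a dot denotes the derivative in $r\in(0,n)$.

\begin{lem}\label{lem:curve}
Along the curve \eqref{eq:curve}, let
\[
  \chi=1-k\nu=\frac{y-1}{y+1},\qquad h=\sqrt{1-\beta q},\qquad
  Z=\frac{2\zeta}{\nu},\qquad p=\frac{\beta\nu}{h^2}.
\]
Then
\begin{gather}
  \dot q=2\nu-k\nu^2,\qquad \nu^2=2\zeta\chi qh^2,\qquad
  \zeta k^2\int_0^n\nu\,dr=\rho,\label{eq:id1}\\
  \dot Z=2p\chi Z-\chi^2Z^2,\qquad
  \frac{d}{dr}\,\frac{qZ}{2}=\zeta+\frac{p^2}{2\beta}.\label{eq:id2}
\end{gather}
Moreover, $\nu/q\le1/r$ and $q\le\min\{2\zeta r^2,r/k\}$. The function $h$ is concave, with $0\le-\dot h\le\sqrt{2\zeta}$. If $\beta=1$, then $q(r)\le r/n$ for $r\le n/2$.
\end{lem}

\begin{proof}
The definitions give
\[
  \dot q=\frac{4y}{k(1+y)^2}=ky\nu^2,\qquad y^2-1=\frac{a}{qh^2},\qquad \zeta k^2=\frac2a .
\]
The first two identities in \eqref{eq:id1} follow by substitution. The third follows from $\nu\,dr=\frac12(1+1/y)\,dq$ and \eqref{eq:Gamma}.

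Since $Z=\zeta k(1+y)$ and $2y\,dy/dq=-a(1-2\beta q)/(qh^2)^2$, we have
\[
  \dot Z=\frac{(2\beta q-1)\nu^2}{q^2h^4}.
\]
Also $\chi Z=\nu/(qh^2)$ by \eqref{eq:id1}, which gives the first identity in \eqref{eq:id2}. For the second, add $q\dot Z/2$ to $\dot qZ/2=\zeta(1+\chi)=\zeta+\nu^2/(2qh^2)$.

By \eqref{eq:id2}, the positive function $q/\nu=qZ/(2\zeta)$ has derivative at least $1$, so it is at least $r$. The two bounds on $q$ follow by integrating $\dot q\le2\nu\le2\sqrt{2\zeta q}$ and $\dot q=(1-\chi^2)/k\le1/k$. Next,
\[
  -\dot h=\frac{\beta(1-\chi^2)}{2kh}=\frac\beta2(1+\chi)\sqrt{2\zeta\chi q}\le\sqrt{2\zeta}.
\]
While $\beta q\le1/2$, the function $\chi$ decreases, so the first expression increases. Afterwards $\chi$ increases, so the second expression increases. Hence $h$ is concave.

If $\beta=1$, then $y$ is symmetric about $1/2$, so $q(n/2)=1/2$. On $[0,n/2]$ the function $q$ is convex, because $\chi$ decreases there. This gives the last claim.
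\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s(r)=\exp(-\int_r^n\nu/q)$ and $P=s^2/q$. By \eqref{eq:id1},
\begin{equation}\label{eq:P}
  \dot P=k\dot s^2,\qquad\frac{\dot s^2}{2Ph^2}=\zeta\chi .
\end{equation}
In this proof, a subscript $t$ on $q,h,s,P$ means the value at $r=\kappa+t$. Let $J_t=[\kappa+t-1,\kappa+t]$. We apply Lemma~\ref{lem:step} to step $t$ with $(q,q')=(q_{t-1},q_t)$, and call the resulting constant $c_t$.

First consider any step other than the modified last one. We have $1-\mu\gamma_t=s_{t-1}/s_t$. The bound $\nu/q\le1/r$ gives $\mu\gamma_t\le1/(\kappa+t)$, so $\gamma_t\le1/L$. Put $\Delta_t=s_t-s_{t-1}=\mu\gamma_ts_t$. Then $\Delta_t^2\le\int_{J_t}\dot s^2$, so $P_t-P_{t-1}\ge k\Delta_t^2$ and
\[
  \frac1{P_{t-1}}\ge\frac1{P_t}\Bigl(1+\frac{k\Delta_t^2}{P_t}\Bigr).
\]
Multiplied by $s_{t-1}^2$, this is the hypothesis of case (a). Since $P$ increases and $h$ decreases, \eqref{eq:P} gives
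\begin{equation}\label{eq:ct}
  c_t=\frac{\Delta_t^2}{2P_th_t^2}\le\frac{h_{t-1}^2}{h_t^2}\int_{J_t}\zeta\chi\,dr .
\end{equation}
For $t<T$, concavity and $h_T\ge0$ imply $h_{t-1}/h_t\le1+1/(T-t)$. Using $\chi\le1$ and the last identity in \eqref{eq:id1}, we get
\[
  \sum_{t<T}c_t\le\int_0^n\zeta\chi\,dr+\zeta\sum_{j=1}^{T-1}\Bigl(\frac2j+\frac1{j^2}\Bigr)
  \le\frac{\Gamma-I\rho}{n}+\zeta(4+2\ln T).
\]
Here $\int_0^n\zeta\chi\,dr=\zeta n-\rho/k=(\Gamma-I\rho)/n$, which also shows that $\Gamma\ge I\rho$.

Now consider the last step. From $n\ge\max\{2\kappa,4\Gamma\}$ and $k\le n$, we get $\zeta\kappa\le1/8$ and $k\le1/(4\zeta)$.
\begin{itemize}
\item If $\beta=1-1/\kappa$, then $h_T=\kappa^{-1/2}$ and $h_{T-1}\le h_T+\sqrt{2\zeta}$. So \eqref{eq:ct} gives $c_T\le(1+\sqrt{2\zeta\kappa})^2\zeta\le4\zeta$.
\item If $\beta=1$, then $1-q_{T-1}=h_{T-1}^2\le2\zeta$, while $1/(\mu\gamma_T)+k\le1/(2\zeta)$ and $\gamma_TL\le1/2$. So case (b) applies, and again $c_T\le4\zeta$.
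\end{itemize}

For the starting point, Lemma~\ref{lem:curve} gives $q_0\le2\zeta\kappa^2$. Concavity and $h(0)=1$ give $h_0\ge T/n$. By \eqref{eq:smooth},
\begin{equation}\label{eq:start}
  M_{q_0}(x_0)\le\mu D^2\frac{q_0}{2h_0^2},\qquad
  \frac{q_0}{2h_0^2}\le\frac{\Gamma\kappa^2}{T^2}.
\end{equation}
Thus $M_{q_0}(x_0)\le K_0(T)$. If $\beta=1$, we also have $q_0\le\kappa/n$, so $M_{q_0}(x_0)\le LD^2/(2T)$.

Since $q_T=1$, chaining the $T$ inequalities and using $n\ge T$ gives
\[
  \E\exp\bigl(u(f(x_T)-f(x_*))\bigr)\le\exp\bigl(u(K_0(T)+\bar K(T))\bigr).
\]
Finally $1/u=I\sigma^2/(\mu n)\le\hat K(T)$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Gamma}]
The integrals in \eqref{eq:Gamma} are continuous in $(a,\beta)$ by dominated convergence, and the equation for $a$ is strictly monotone. This gives continuity.

The lower bounds follow from $(1+y)^2/y\ge\sqrt{y^2-1}$, and from $I\ge1$ and $1\le a\rho\le2$. For the upper bound, write
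\[
  \sqrt{\Gamma_\beta(\rho)}=\frac1{\sqrt{8a}}\int_0^1\Bigl(y-\frac1y\Bigr)dq+\frac{a\rho}{\sqrt{2a}},
\]
and use $y-1/y\le\sqrt{y^2-1}$ and $a\rho\le2$.

Let $\rho\ge4$, so that $1/\rho\le a\le1/2$. Put $x=y^2-1\le a/(q(1-q))$. Then $(y-1)^2/y\le\min\{\sqrt x,x^2\}$ and $1-1/y\le\min\{1,x/2\}$. Splitting the integrals at $a$ and $1-a$ gives
\[
  I=1+O(a),\qquad 2-a\rho=\int_0^1\Bigl(1-\frac1y\Bigr)dq\le2a+a\ln\frac1a .
\]
Hence $\Gamma_\beta(\rho)=2/a+O(1)\le\rho+\ln\rho+O(1)$.

For $\beta=1$ and $a=4$, substitute $q=\sin^2(\phi/2)$. Then
\[
  \int_0^1y\,dq=\int_0^{\pi/2}\!\sqrt{16+\sin^2\phi}\,d\phi\le\frac\pi2\sqrt{16.5},\qquad
  \int_0^1\frac{dq}y=\int_0^{\pi/2}\!\frac{\sin^2\phi\,d\phi}{\sqrt{16+\sin^2\phi}}
  \in\Bigl[\frac{\pi}{4\sqrt{17}},\frac\pi{16}\Bigr].
\]
The numerical bounds follow, using $\Gamma-I\rho=\frac{I}{2a}\int_0^1(y-1/y)\,dq$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
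Extend the sequence in the proof of Theorem~\ref{thm:upper} by $q_{-j}=(1-1/\kappa)^jq_0$ for $j\in[m]$. Lemma~\ref{lem:curve} gives $kq_{-j}\le kq_0\le\kappa$. So case (a) of Lemma~\ref{lem:step} applies to every warm-up step, with $\mu\gamma=1/\kappa$. By \eqref{eq:start}, the new constants $c$ sum to at most $q_0/(2\kappa h_0^2)\le\Gamma\kappa/T^2$. At the starting point, $M_{q_{-m}}$ is at most $e^{-m/\kappa}\mu D^2q_0/(2h_0^2)$. The rest of the proof is unchanged.
\end{proof}

We turn to the lower bounds. In the next lemma, $A_t$ bounds the part of the gradient that is still hidden after $t$ rounds, and $b_t$ is the amount that the noise cancels in round $t$.

\begin{lem}\label{lem:hard}
Let $\mu=Q=1$, $\beta=1-1/\kappa$, $\sigma>0$ and $\epsilon\in(0,1)$. Let $A_0,\dots,A_T>0$, with $A_0\le D$. For $t\in[T]$, let $p_t\ge0$ and $0\le b_t<\min\{1,A_{t-1}\}$. Put $v_t=A_{t-1}-b_t$ and $\ell_t=\sqrt{1-b_t^2}$, and suppose that
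\begin{equation}\label{eq:rec}
  A_t\sqrt{\ell_t^2+v_t^2}=\ell_tA_{t-1}+p_tv_t .
\end{equation}
Let $R<\frac12A_T^2-\frac1{2\beta}\sum_tp_t^2$. If $d$ is large enough, every algorithm has an instance on which
\[
  \Pr\{f(x_T)-f(x_*)\ge R\}\ge(1-\epsilon)\prod_{t:\,b_t>0}\tfrac12e^{-b_t^2/(2\sigma^2)} .
\]
\end{lem}

\begin{proof}
\emph{The function.} Fix an integer $m\ge1/\sigma^2$. Let $\R^N=\R e_0\oplus E_1\oplus\dots\oplus E_T$ be an orthogonal decomposition with $\|e_0\|=1$ and $\dim E_j=m+T$. For a $d\times N$ matrix $U$ with orthonormal columns, put
\[
  f(x)=\tfrac12\|x+A_0Ue_0\|^2+H(U^\top x),\qquad
  H(z)=\sum_{j=1}^T\ \max_{w\in E_j,\ \|w\|\le p_j}\Bigl\{\ip wz-\frac{\|w\|^2}{2(\kappa-1)}\Bigr\}.
\]
The function $H$ is convex, nonnegative and $(\kappa-1)$-smooth, and it vanishes on $\R e_0$. So $f$ is $1$-strongly convex and $\kappa$-smooth, with $x_*=-A_0Ue_0$ and $f(x_*)=0$. We have
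\[
  g(x_{t-1})=x_{t-1}+U\psi_t,\qquad\psi_t=A_0e_0+\nabla H(U^\top x_{t-1}).
\]
Each $\psi_t$ lies in the set $\Psi$ of vectors whose $e_0$-coordinate is $A_0$ and whose component in each $E_j$ has norm at most $p_j$.

\emph{The noise.} In round $t$, choose by a fixed measurable rule $m$ orthonormal vectors of $E_t$ that are orthogonal to $\psi_1,\dots,\psi_t$. Let $\omega_t$ be their sum with independent uniform signs, divided by $\sqrt m$. Define unit vectors
\[
  e_t=\frac{\ell_te_{t-1}+v_t\omega_t}{\sqrt{\ell_t^2+v_t^2}} .
\]
Induction with \eqref{eq:rec} shows that $|\ip{e_t}{\psi}|\le A_t$ for all $\psi\in\Psi$. It also shows that
\begin{equation}\label{eq:psistar}
  \ip{e_T}{\psi_*}=A_T\qquad\text{for }\psi_*=A_0e_0+\sum_jp_j\omega_j .
\end{equation}
In particular $\alpha_t=\ip{e_{t-1}}{\psi_t}/A_{t-1}$ lies in $[-1,1]$. Let $\xi_t$ be a fresh variable that takes each of the values $\pm1$ with probability $\frac12e^{-b_t^2/(2\sigma^2)}$ and is $0$ otherwise. Set
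\[
  \delta_t=-\alpha_tU(\ell_t\omega_t+b_t\xi_te_{t-1}).
\]
Since $\omega_t\perp e_{t-1}$, we have $\|\delta_t\|\le1$.

We check the second condition in \eqref{eq:noise}. Suppose $b_t>0$, and let $B=b_t^2/\sigma^2$. Concavity of the logarithm gives $\sum_{i=1}^j\ln(2i-1)\ge\int_0^j\ln(2x)\,dx$. Therefore $(2j-1)!!\ge(2j/e)^j\ge B^je^{-B/2}$ for all $j\ge1$. Comparing power series term by term,
\[
  \E e^{zb_t\xi_t}=1+e^{-B/2}\bigl(\cosh(zb_t)-1\bigr)\le e^{\sigma^2z^2/2}\qquad(z\in\R).
\]
For $w\in E_t$, the inequality $\cosh z\le e^{z^2/2}$ gives $\E_{t-1}e^{\ip{w}{\omega_t}}\le e^{\|w\|^2/(2m)}\le e^{\sigma^2\|w\|^2/2}$. The two parts of $\delta_t$ are conditionally independent and lie in orthogonal subspaces, and $\alpha_t$ is determined by the past. So \eqref{eq:noise} holds for every fixed $U$.

\emph{The hidden direction.} The observation is $\hat g_t=x_{t-1}+Uw_t$, where
\[
  w_t=\psi_t-\alpha_t(\ell_t\omega_t+b_t\xi_te_{t-1}).
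\]
Let $\mathcal E$ be the event that $\xi_t=1$ whenever $b_t>0$. Its probability is the product in the statement. On $\mathcal E$ we have $\ip{e_{t-1}}{w_t}=\alpha_tv_t$ and $\ip{\omega_t}{w_t}=-\alpha_t\ell_t$, so $e_t\perp w_t$. Also $\omega_j\perp w_t$ for $j>t$. Hence $e_T$ is orthogonal to all of $w_1,\dots,w_T$.

Now draw $U$ uniformly at random. Apply Lemma~\ref{lem:rot}, taking as seed the coins of the algorithm, the signs and the $\xi_t$. For any fixed $\epsilon'>0$ and large $d$, it shows that
\begin{equation}\label{eq:hidden}
  |\ip{e_T}{U^\top x_T}|\le\epsilon'\|x_T\|
\end{equation}
with probability at least $(1-\epsilon)\Pr(\mathcal E)$. The same is then true for some fixed $U$.

\emph{The error.} By \eqref{eq:psistar}, the part of $\psi_*$ orthogonal to $e_T$ has norm $S$, where $S^2=A_0^2+\sum_jp_j^2-A_T^2$. Take $w=p_j\omega_j$ in the definition of $H$. Under \eqref{eq:hidden},
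\begin{align*}
  f(x_T)&\ge\tfrac12\|x_T\|^2+\ip{\psi_*}{U^\top x_T}+\tfrac12A_0^2-\frac{\sum_jp_j^2}{2(\kappa-1)}\\
  &\ge-\tfrac12(S+\epsilon'A_T)^2+\tfrac12A_0^2-\frac{\sum_jp_j^2}{2(\kappa-1)} .
\end{align*}
At $\epsilon'=0$ the last expression equals $\frac12A_T^2-\frac1{2\beta}\sum_jp_j^2$. So it is at least $R$ for small $\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The substitution $f(x)=(Q^2/\mu)\tilde f(\mu x/Q)$ reduces the theorem to $\mu=Q=1$.

(i) Take the curve \eqref{eq:curve} with $n=1$, so that $\zeta=\Gamma_\beta(\rho)$. Fix $r_0\in(0,1)$ with $(1-r_0)^2>1-\epsilon$. Since $\beta<1$, the functions $Z,\chi,p$ are smooth and positive on $[r_0,1]$. Let $T'=T/(1-r_0)$ and $r_t=r_0+t/T'$. Set
\[
  A_t=\sqrt{Z(r_t)/T'},\qquad b_t=(1-\chi(r_{t-1}))A_{t-1},
\]
and define $p_t$ by \eqref{eq:rec}. With all functions evaluated at $r_{t-1}$, we have $v_t=\chi A_{t-1}$ and, uniformly in $t$,
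\[
  \ell_t=1+O(T^{-1}),\qquad
  \frac{A_t}{A_{t-1}}=1+\frac{\dot Z}{2ZT'}+O(T^{-2}),\qquad
  \sqrt{\ell_t^2+v_t^2}=\ell_t+\frac{\chi^2Z}{2T'}+O(T^{-2}).
\]
The first identity in \eqref{eq:id2} then gives
\[
  p_t=\frac{\dot Z+\chi^2Z^2}{2\chi ZT'}+O(T^{-2})=\frac{p(r_{t-1})}{T'}+O(T^{-2}).
\]
So for large $T$ we have $p_t>0$, $b_t<1$ and $A_0\le D$, and Lemma~\ref{lem:hard} applies.

By the second identity in \eqref{eq:id2} and $q(1)=1$, as $T\to\infty$,
\[
  T'\Bigl(\frac{A_T^2}2-\frac1{2\beta}\sum_tp_t^2\Bigr)\longrightarrow
  \frac{Z(1)}2-\int_{r_0}^1\frac{p^2}{2\beta}\,dr
  =(1-r_0)\zeta+\frac{q(r_0)Z(r_0)}2 .
\]
Hence $R=(1-\epsilon)\zeta/T$ is admissible for large $T$. Furthermore, by \eqref{eq:id1},
\[
  \frac12\sum_tb_t^2\longrightarrow\frac12\int_{r_0}^1(1-\chi)^2Z\,dr
  =\zeta k^2\int_{r_0}^1\nu\,dr<\rho .
\]
So there is a fixed $\rho'<\rho$ with $\frac12\sum_tb_t^2\le\rho'$ for large $T$. Apply Lemma~\ref{lem:hard} with $1/2$ in place of $\epsilon$. The error is at least $R$ with probability at least $2^{-T-1}e^{-\theta\rho'/\rho}$. This exceeds $e^{-\theta}$ when $\theta\ge CT$ and $C$ is large enough.

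(ii) Let $\Theta=\arcsin\sqrt\beta$ and $\zeta=\Gamma_\beta(0)=\Theta^2/(2\beta)$. Direct differentiation shows that
\[
  q=\frac{\sin^2\Theta r}{\beta},\qquad\chi=1,\qquad
  Z=\frac{\Theta}{\sin\Theta r\,\cos\Theta r},\qquad p=\Theta\tan\Theta r
\]
satisfy \eqref{eq:id2}, and $q(1)=1$. The argument in (i) again shows that $R=(1-\epsilon)\zeta/T$ is admissible. Now every $b_t$ is zero, so Lemma~\ref{lem:hard} gives probability at least $1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twopoint}]
Let $b=zQ/\sqrt T$ and $F(x,\xi)=\frac\mu2x^2-\xi x$. Let $\xi$ take the values $\pm(Q-b)$, with mean either $b$ or $-b$. In both cases the noise is bounded by $Q$. Unless the output has the same sign as $\E\xi$, its error is at least $b^2/(2\mu)$.

By the Neyman--Pearson lemma, majority vote minimizes the average error probability in deciding this sign from $T$ samples. By the central limit theorem, that probability tends to $\Phi(-z)$. The last claim follows from $-\ln\Phi(-z)=z^2/2+\ln z+O(1)$ as $z\to\infty$.
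\end{proof}

\appendix
\section*{Supporting lemma}
The following is a form of the random rotation argument; compare \cite{ws}.

\begin{lem}\label{lem:rot}
Let $U$ be a uniformly random $d\times N$ matrix with orthonormal columns, where $d>2T$. Let a random seed be independent of $U$. Consider a list $x_0,w_1,x_1,\dots,w_T,x_T$ with $x_t\in\R^d$ and $w_t\in\R^N$. Suppose that each entry is a measurable function of the seed and of the values $U^\top x_j$ and $Uw_j$ of the earlier entries. Then for $0<\eta\le1/2$, conditionally on the seed,
\[
  \Pr\bigl\{\dist(U^\top x_T,\spn\{w_1,\dots,w_T\})>2\eta\|x_T\|\bigr\}
  \le\frac{N(T+1)}{\eta^2(d-2T)} .
\]
\end{lem}

\begin{proof}
Fix the seed. Let $V_t=\spn\{x_0,\dots,x_{t-1},Uw_1,\dots,Uw_t\}$. Let $o_t$ be the normalized component of $x_t$ orthogonal to $V_t$, or zero if that component vanishes. The nonzero $o_t$ are orthonormal.

Given the values that precede $x_t$, the law of $U$ is invariant under $U\mapsto OU$ for every orthogonal $O$ that fixes $V_t$ pointwise. This follows by induction along the list. Conditioning on $U^\top x$ preserves invariance under the maps that fix $x$, since they leave $U^\top x$ unchanged. The map $U\mapsto Uw$ commutes with the action, so conditioning on $Uw$ preserves invariance under the maps that fix its value.

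Averaging over $O$, we may replace $o_t$ by an independent uniform unit vector in $V_t^\perp$. Hence $\E\|U^\top o_t\|^2\le N/(d-2T)$. By Markov's inequality, $\sum_{t=0}^T\|U^\top o_t\|^2\le\eta^2$ outside an event of the stated probability.

Write $x_T=o+Uw$, with $o\in\spn\{o_0,\dots,o_T\}$ and $w\in\spn\{w_1,\dots,w_T\}$. Outside that event, $\|U^\top o\|\le\eta\|o\|$. The vectors $o$ and $x_T$ have the same component orthogonal to the range of $U$, so $(1-\eta^2)\|o\|^2\le\|x_T\|^2$. Therefore $\|U^\top x_T-w\|=\|U^\top o\|\le2\eta\|x_T\|$.
\end{proof}

\end{document}
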